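# Perfect Simulation in Real Time

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** A perfect simulation algorithm needs an unbounded random time for every draw. This article gives conditions under which only one such wait is needed. After a single random start-up, an infinite sequence of draws with exactly the right joint law is released at deterministic intervals, even when each target depends on the earlier draws. For Coupling From the Past and interruptible algorithms, suppose that the mean time has a known bound $m$ and that success can be forced through an event of known probability at least $q$. Then the interval is $O(m\ln(2/q))$ sampler steps, and the start-up has an exponential tail on the scale $m$. The same interval, with an almost surely finite start-up, is achieved for arbitrary perfect samplers that have a known tail bound with sum $m$ and a bounded-time fallback of probability at least $q$. For black-box samplers the order of the interval cannot be improved in general, summability of the tail bound is necessary, and the start-up cannot be removed.

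**Keywords:** Monte Carlo; perfect simulation; coupling from the past; worst-case delay; Bernoulli factory

## 1. MONTE CARLO WITH DEADLINES

A perfect simulation algorithm returns a draw from exactly the target distribution $\pi$, after a random time $T$ that has no upper bound. This article asks how often a user who needs many draws has to accept such a wait. Under the conditions given below, the answer is once.

The best known protocol is Coupling From the Past (CFTP) of Propp and Wilson [17]. Aborting its long runs biases the output. An *interruptible* algorithm, such as that of Fill [7], has output independent of $T$. It can be aborted safely, but then it returns nothing.

Huber [10] showed that when $\mathbf E[T]$ is known, both kinds of algorithm can be run so that the chance of exceeding $k\mathbf E[T]$ declines exponentially in $k$. Related restart methods appear in [1, 13]. Dyer and Greenhill [5] and Göbel, Liu, Manurangsi and Pappik [9] turn rapidly mixing chains into perfect samplers with polynomial mean time and a rarely taken exponential branch.

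These results concern one draw. Many applications need a stream. For instance, the exchange algorithm [14] uses a perfect draw at a new parameter value in every iteration.

The obvious way to deliver a stream on schedule is to keep a stock. If $k$ independent draws take time $S_k$ and $D>\mathbf E[T]$, then a head start of $\sup_k(S_k-kD)<\infty$ allows one draw to be released every $D$ steps. But this supremum depends on the whole future, so the user never knows that the stock is large enough. Any finite stock can run out, and releasing a substitute changes the law.

The setting is as follows. For each finite history $x=(x_1,\dots,x_k)$ there is a perfect sampler for a distribution $\pi_x$, depending measurably on $x$. Let $\Pi$ be the law of the infinite sequence in which $X_{k+1}$ has conditional law $\pi_{(X_1,\dots,X_k)}$. Independent draws are the case $\pi_x=\pi$. A *scheduler* is a randomized algorithm that calls these samplers.

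**Definition.** A scheduler generates $\Pi$ *in real time with delay $D$* if

1. it announces the end of its start-up at an almost surely finite stopping time $T_0$,
2. with probability 1 it releases $X_k$ at time $T_0+kD$ for every $k\ge1$,
3. the sequence $(X_1,X_2,\dots)$ has law exactly $\Pi$.

Time is measured in steps of the samplers, and idling is allowed. The scheduler's own coin flips and real arithmetic are not charged. In every construction below, charging for them after the start-up would multiply $D$ only by a constant. Throughout, $q\in(0,1)$, and $C$ and $c$ are positive absolute constants.

CFTP or an interruptible algorithm with mean time at most $m$ can be cut into blocks of $b=O(m)$ steps that succeed with probability at least $1/2$. Say that *success can be forced at level $q$* if some recognizable event of known probability at least $q$ implies success, and a block conditioned on that event can be generated in $b$ steps.

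**Theorem 1.1.** *Suppose that for every history the draw is made by CFTP or an interruptible algorithm, with blocks of $b$ steps that succeed with probability at least $1/2$, and that success can be forced at level $q$. For every $\epsilon\in(0,1]$, the law $\Pi$ can be generated in real time with*

$$D\le Cb\ln\frac{2}{q\epsilon}\quad\text{and}\quad(\forall t\ge0)\big(\mathbf P(T_0>t)\le\epsilon\exp(-ct/b)\big).\tag{1.1}$$

Thus an exponential tail on the scale that [10] gives for one draw covers the entire infinite sequence. For independent draws from an algorithm that uses at most one fair bit per step, the forcing assumption can be dropped, and the delay is then $O(b^2)$ (Corollary 3.3).

The second result assumes nothing about how the sampler works. A *tail bound* is a nonincreasing function $G$ on $\{0,1,2,\dots\}$ with $G(0)=1$ and $G(t)\to0$.

**Theorem 1.2.** *Let $G$ be a known tail bound with $m=\sum_{t\ge0}G(t)<\infty$. Suppose that for every history the sampler satisfies $\mathbf P(T>t)\le G(t)$ for all $t$. Suppose also that it has a fallback: an event $A$ of probability at least $q$, recognizable when a run ends, such that the output conditioned on $A$ can be drawn in at most $m$ steps. Then $\Pi$ can be generated in real time with*

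$$D\le Cm\ln(2/q).\tag{1.2}$$

The simplest fallback is a known state of probability at least $q$.

The converses concern independent draws and schedulers that use the sampler as a black box. Fix a countably infinite state space containing a state $0$. Let $\mathcal C(G,q)$ be the class of samplers on it that have tail at most $G$ and output $0$ with probability at least $q$. A scheduler *serves* a class if it runs in real time, with one delay $D$, on every member.

**Theorem 1.3.**

*(a) If $G(t)=(1-1/m)^t$ with $m>1$, then serving even the interruptible members of $\mathcal C(G,q)$ requires $D\ge(m-1)\ln(1/q)$.*

*(b) If $\sum_tG(t)=\infty$, no scheduler serves $\mathcal C(G,q)$. The same holds if the tail bound is replaced by the condition $\mathbf E[T]\le2$.*

*(c) If $G$ is summable and everywhere positive, every scheduler that serves $\mathcal C(G,q)$ has $\mathbf E[T_0]=\infty$ on some member.*

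*(d) There is a class of interruptible samplers satisfying the hypotheses of Theorem 1.1, with $b=1$ and $q=1/4$, with the following property. Every scheduler that serves it has, on some member, a start-up that is unbounded and is not independent of the output sequence.*

So $\mathcal C(G,q)$ can be served if and only if $G$ is summable. By (c), an exponential tail on $T$ does not by itself give the short start-up of Theorem 1.1, which relies on the block structure. Section 6 adds a result for rapidly mixing finite chains: the mean time bound of [9] becomes a deterministic delay, with a mean start-up shorter than one delay.

Three ingredients come from earlier work.

- Splitting a target into a cheap part and a rare remainder is the idea of [5, 9].
- Locating in advance the last of finitely many bad events is used to simulate the maximum of a random walk with known increment law [3, 6]. Sampling such a finite set of events is the subject of [4].
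- Bernoulli factories [11, 16] are used for perfect simulation in [2, 12].

Here the law of the running time is unknown and is tied to the output. The new step is to build bounded-time procedures whose laws are dominated *pointwise* by the target, with a total loss that stays finite over infinitely many draws. Earlier work on simulation under a time budget [8, 15] corrects the bias caused by stopping on a clock, but does not deliver a prescribed sequence on a fixed schedule.

Section 2 reduces the problem to finite batches. Sections 3, 4 and 5 prove Theorems 1.1, 1.2 and 1.3 in turn.

## 2. BATCHES AND THE START-UP

For $i\ge0$, batch $i$ consists of the $s=2^i$ draws $X_k$ with $2^i\le k<2^{i+1}$. Let $\sigma_i(x,\cdot)$ be its law under $\Pi$ given the earlier history $x$. The aim is to write

$$\sigma_i(x,\cdot)=e^{-\lambda_i}\nu_i(x,\cdot)+(1-e^{-\lambda_i})\rho_i(x,\cdot),\qquad\Lambda:=\sum_i\lambda_i<\infty,\tag{2.1}$$

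where $\nu_i$ and $\rho_i$ are probability kernels, and the numbers $\lambda_i\ge0$ are known and do not depend on $x$.

**REAL_TIME**
*Output:* $X_1,X_2,\dots$

1) **Choose** a Poisson($\Lambda$) number of independent indices with probabilities $\lambda_i/\Lambda$. **Let** $I$ be the set of indices chosen.
2) **For** $0\le i\le\max I$, draw batch $i$ from $\rho_i$ if $i\in I$ and from $\nu_i$ otherwise.
3) **Announce** the end of the start-up.
4) **For** $i>\max I$, draw batch $i$ from $\nu_i$. Meanwhile, release the stored draws on schedule.

Here $\max\emptyset=-1$, so $T_0=0$ when $I$ is empty.

**Lemma 2.1.** *Suppose (2.1) holds, $\nu_i$ can always be sampled within $d2^i$ steps, and $\rho_i$ can be sampled in almost surely finite time. Then **REAL_TIME** generates $\Pi$ in real time with delay $2d$.*

*Proof.* The multiplicities of the indices in line 1 are independent Poisson($\lambda_i$) variables. So $I$ is finite, and the events $\{i\in I\}$ are independent with probabilities $1-e^{-\lambda_i}$. The values in batches $0,\dots,i-1$ depend on $I$ only through $I\cap\{0,\dots,i-1\}$. Given these values, batch $i$ therefore has the law (2.1). Hence the sequence has law $\Pi$.

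Batch $i$ is complete by time $T_0+d(1+2+\dots+2^i)\le T_0+2d\cdot2^i$, which is when its first member is due. ∎

It is enough to prove (2.1) for a richer record of the batch from which the draws can be read. Sampling $\rho_i$ will use the following result.

**Theorem 2.2** (Nacu and Peres [16, Theorem 2 and Proposition 21]). *Let $J\subset(0,1)$ be a closed interval and let $f:J\to(0,1)$ be real analytic. Flips of a coin with unknown probability $p\in J$ can be turned into a flip with probability $f(p)$. The number of flips used has an exponential tail, uniformly in $p\in J$.*

The theorem extends to closed intervals $J\subseteq[0,1]$ by first making a coin with probability $1/4+p/2$.

## 3. COUPLING FROM THE PAST AND INTERRUPTIBLE SAMPLERS

**Definition.** A *block* for $\pi$ is a random map $F$, marked as a success or a failure, such that $F(Z)\sim\pi$ whenever $Z\sim\pi$ is independent of $F$. On success, $F$ is constant and its value is revealed. Generating a block, or applying it to a state, takes at most $b$ steps.

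For CFTP, a block is a fixed number of updates together with the coalescence test. If coalescence is detected in mean time at most $m$, and a longer run never loses a detection, then $\lceil2m\rceil$ updates succeed with probability at least $1/2$ by Markov's inequality. For an interruptible algorithm with mean time at most $m$, run it for $\lceil2m\rceil$ steps. Let $F$ be the constant map to its output if it finishes, and the identity otherwise.

To make one draw, generate independent blocks $F_1,F_2,\dots$ up to the first success $F_K$, and return the value of $F_1\circ\dots\circ F_K$. This value has law $\pi$, because $F_1\circ\dots\circ F_n(Z)$ has law $\pi$ for every $n$ and equals that value once $n\ge K$ [17].

**Example 1.** Take the ferromagnetic Ising model on $n$ vertices of bounded degree, with parameters in a bounded set. A heat bath update chooses $+$ whenever its uniform is below some constant $\kappa>0$. Begin each block of monotone CFTP with a sweep through the vertices. If all $n$ uniforms of this sweep are below $\kappa$, the block succeeds. So success can be forced at level $\kappa^n$. Provided blocks of $b$ steps succeed with probability at least $1/2$ throughout the parameter set, Theorem 1.1 gives delay $O(nb)$, even if the parameters change with every draw.

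### 3.1. The Bounded-Time Batch

It is convenient to normalize the blocks. Compose three of them. Call the result a success if one of the three succeeded and an independent coin of probability $7/8$ shows heads. The new failure probability $u$ is unknown and may depend on the history, but

$$1/8\le u\le1/4.$$

Let $q_x\ge q$ be the known probability of the forcing event for history $x$. Call the new block *forced* if its first constituent is in the forcing event, the $7/8$ coin shows heads, and a further independent coin of probability $4q/(7q_x)$ shows heads. A block is then forced with probability exactly $q/2$. From now on, blocks are these normalized ones, and each costs $O(b)$ steps.

Set

$$w=\min\{q/2,\ \epsilon^2/16\},\qquad L=\left\lceil\frac{\ln(6/w^2)}{\ln(3/2)}\right\rceil.$$

Since $w\le1/16$, it follows that $L\le7\ln(1/w)$. Fix a batch of size $s$ and its history, and put

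$$N=Ls,\qquad\gamma=w^s,\qquad\text{so that }N\le7\ln(1/\gamma).\tag{3.1}$$

The record of the batch is the sequence of blocks up to the $s$th success, with the history updated after each success. Let $\sigma$ be its law. Let $E$ be the event that the record has more than $N$ blocks, and let $\delta=\sigma(E)$.

Let $H$ be the event that the record consists of $s$ forced blocks, and let $\alpha=\sigma(\cdot\mid H)$. Then $\sigma(H)=(q/2)^s$. Because the forcing probability is the same for every history, $\alpha$ is sampled by generating $s$ forced blocks in turn.

**TIMED_BATCH**
*Input:* $s$ and the history. *Output:* $s$ draws

1) **Generate** blocks until there are $s$ successes or $N$ blocks.
2) **If** there are $s$ successes, **output** the resulting draws.
3) **Else** discard these blocks and **output** the draws from a record of law $\alpha$.

This takes $O(bLs)$ steps, and its record has law $\nu=\sigma\mathbf 1_{E^c}+\delta\alpha$. Therefore

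$$\sigma=\frac{\nu+\gamma\rho}{1+\gamma},\qquad\text{where }\rho=\big(\sigma-\gamma^{-1}\delta\alpha\big)+\gamma^{-1}\sigma\mathbf 1_E.\tag{3.2}$$

The signed measure $\rho$ has total mass 1. It remains to show that it is nonnegative and can be sampled quickly. The difficulty is that $E$ is exponentially rare and its probability is unknown.

### 3.2. Amplifying Long Runs

Waiting for $E$ would take too long, so long records are assembled from failed blocks instead. Theorem 2.2 supplies a coin of probability $2u$, with one block used for each input flip.

**AMPLIFY**
*Output:* a record, or $\perp$

1) **Repeat** lines 2–4 a total of $N$ times, updating the history after each success.
2) With probability $3/4$, flip a $2u$ coin. On heads, append a block conditioned on failure. On tails, **output** $\perp$.
3) With the remaining probability $1/4$, generate a block. Append it if it is a success, and otherwise **output** $\perp$.
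4) **If** $s$ successes have been appended, **output** $\perp$.
5) **Let** $k$ be the number of successes. With probability $1-\gamma^{-2}6^k(2/3)^N$, **output** $\perp$.
6) **Append** ordinary blocks up to the $s$th success and **output** the record.

**Lemma 3.1.** *Restricted to outputs other than $\perp$, the law of **AMPLIFY** is $\gamma^{-2}\sigma\mathbf 1_E$.*

*Proof.* Relative to an ordinary block, one pass appends a failure with density $3/2$ and a success with density $1/4$. So an initial segment of $N$ blocks with $k<s$ successes is produced with density $(3/2)^{N-k}4^{-k}=(3/2)^N6^{-k}$. These are exactly the initial segments of records in $E$.

The choice of $L$ gives $(2/3)^N\le\gamma^26^{-s}$, so the number in line 5 is a probability. That line changes the density to $\gamma^{-2}$, and line 6 leaves it unchanged. ∎

In particular, **AMPLIFY** returns a record with probability $\gamma^{-2}\delta$. Multiplying by an independent coin of known probability $\gamma/(q/2)^s\le1$ gives a coin of probability $\delta/(\gamma\sigma(H))$.

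**ROUND**
*Output:* a record, or $\perp$

1) With probability $\gamma/(1+\gamma)$, **output** the result of **AMPLIFY**.
2) **Else** draw a record from $\sigma$. If it lies in $H$, **output** $\perp$ with probability $\delta/(\gamma\sigma(H))$. In all other cases **output** the record.

**Lemma 3.2.** *The measure $\rho$ is a probability measure, and repeating **ROUND** until it returns a record samples $\rho$. There is an absolute constant $\theta\in(0,1/80]$ such that the total number $S$ of blocks used satisfies $\mathbf E[e^{\theta S}]\le2\gamma^{-1/4}$.*

*Proof.* By Lemma 3.1, line 1 contributes the measure $\gamma^{-1}\sigma\mathbf 1_E/(1+\gamma)$. Line 2 contributes $(\sigma-\gamma^{-1}\delta\alpha)/(1+\gamma)$. Their sum is $\rho/(1+\gamma)$. This proves the first claim, and shows that a round returns $\perp$ with probability $\gamma/(1+\gamma)\le\gamma$.

A round consists of at most $2N+2s\le4N$ tasks. A task is one of the following: flipping a $2u$ coin, generating one block, generating blocks until a failure, or generating blocks until a success. By Theorem 2.2 and the bounds on $u$, there is an absolute $\theta_0\in(0,1]$ such that the number $Z$ of blocks in any task satisfies $\mathbf E[e^{\theta_0Z}\mid\text{past}]\le2$. By (3.1), the number $Y$ of blocks in a round satisfies

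$$\mathbf E[e^{\theta_0Y}]\le2^{4N}\le\gamma^{-20}.$$

Let $\theta=\theta_0/80$. Jensen's inequality gives $\mathbf E[e^{2\theta Y}]\le\gamma^{-1/2}$. The Cauchy–Schwarz inequality then gives

$$\mathbf E[e^{\theta Y}]\le\gamma^{-1/4},\qquad\mathbf E[e^{\theta Y}\mathbf 1(\text{output}=\perp)]\le\gamma^{-1/4}\gamma^{1/2}\le1/2.$$

The rounds are independent, so summing over their number proves the bound. ∎

*Proof of Theorem 1.1.* Let $\gamma_i=w^{2^i}$. Equation (3.2) is (2.1) with $\lambda_i=\ln(1+\gamma_i)$, and these numbers are summable. Lemma 2.1 gives delay $O(bL)=O(b\ln(2/(q\epsilon)))$.

Let $S_0$ be the number of blocks used in the start-up. A batch drawn from $\nu_j$ uses at most $2N$ blocks, and $e^{2N\theta}\le\gamma_j^{-1/4}$ by (3.1). So the bound of Lemma 3.2 holds for both kinds of batch, for every history. Given any $I$ with $\max I=i$,

$$\mathbf E[e^{\theta S_0}\mid I]\le\prod_{j\le i}2\gamma_j^{-1/4}\le2^{i+1}\gamma_i^{-1/2}.$$

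Since $\mathbf P(\max I=i)\le\gamma_i$,

$$\mathbf E[e^{\theta S_0}\mathbf 1(I\ne\emptyset)]\le\sum_i2^{i+1}\gamma_i^{1/2}\le2\sum_{s\ge1}sw^{s/2}\le4\sqrt w\le\epsilon.$$

Finally, $T_0\le CbS_0$, and $S_0=0$ when $I$ is empty. Markov's inequality gives (1.1). ∎

**Corollary 3.3.** *Suppose that blocks for $\pi$ take at most $b$ steps, use at most $b$ fair bits and no other randomness, and succeed with probability at least $1/2$. Then independent draws from $\pi$ can be generated in real time with $D=O(b^2)$ and $\mathbf P(T_0>t)\le C\exp(-ct/b)$.*

*Proof.* Begin the start-up by trying strings of $b$ fair bits until one gives a success. This takes a geometric number of blocks. The event that a block uses this particular string forces success at level $2^{-b}$. Now apply Theorem 1.1 with $\epsilon=1$ and fresh randomness. The output is exact whichever string was found. ∎

## 4. ARBITRARY PERFECT SAMPLERS

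For a general sampler, **TIMED_BATCH** is not good enough. With heavy tails, a batch overruns a linear budget with a probability that is far from exponentially small. Replacing it by fallback draws could then inflate the probability of some outputs by a factor exponential in $s$. Aborting every run at a fixed time also has an exponential cost, since each draw is biased by a constant factor.

The method of this section aborts runs at random checkpoints. It becomes less patient as long runs accumulate, at a rate that keeps the likelihood ratio bounded for *every* output.

### 4.1. A Rule for Aborting Runs

Put

$$M=\lceil4m\rceil,\qquad t_j=2^jM,\qquad g_j=G(t_j),\qquad L=3+\lceil\log_2(1/q)\rceil.$$

Since $G$ is nonincreasing, $t_0g_0\le\sum_{t<t_0}G(t)$ and $t_jg_j\le2\sum_{t_{j-1}\le t<t_j}G(t)$ for $j\ge1$. Hence

$$g_0\le1/4,\qquad\sum_jt_jg_j\le2m.\tag{4.1}$$

Batch $i$, of size $s=2^i$, is allowed $N=Ls$ attempts. Its checkpoints are $t_0,\dots,t_i$. The number of runs allowed past checkpoint $j$ is capped at

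$$n_j=\lceil3Ng_j\rceil+2(i-j)\quad(j<i),\qquad n_i=0.$$

For integers $0\le z\le n_j$ and $r\ge0$, define

$$V_j(z,r)=1-2^{-n_j}+2^{z-n_j}e^{2g_jr},\qquad a_j(z,r)=\begin{cases}V_j(z,r)/V_j(z+1,r),&z<n_j,\\0,&z=n_j.\end{cases}$$

**IMPATIENT_BATCH**
*Input:* $i$ and the history $x$. *Output:* $s$ draws

1) **Let** $z_0,\dots,z_i\leftarrow0$.
2) **For** $r=N-1,N-2,\dots,0$, do lines 3–5.
3) **Start** a fresh run of the sampler for the current history.
4) **Whenever** this run is unfinished after exactly $t_j$ steps, with probability $a_j(z_j,r)$ let $z_j\leftarrow z_j+1$ and continue it. Otherwise abort it.
5) **If** the run finished, append its output to the history. **If** $s$ draws have been appended, **output** them and stop.
6) **Discard** the appended draws. Starting again from $x$, **output** $s$ successive fallback draws.

**Lemma 4.1.** ***IMPATIENT_BATCH** always takes at most $CmLs$ steps. It reaches line 6 with probability $\delta\le(q/2)^s$.*

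*Proof.* An attempt costs at most $M$ steps, plus $t_{j+1}-t_j=t_j$ for each checkpoint $j$ that it passes. By (4.1), the total including line 6 is at most

$$NM+\sum_{j<i}n_jt_j+sm\le NM+6Nm+5Ms+sm.$$

If line 6 is reached, more than $N-s$ attempts were aborted. Given the past, an attempt is aborted with probability at most $g_0\le1/4$. A union bound over sets of attempts gives

$$\delta\le2^N4^{-(N-s)}=2^{(2-L)s}\le(q/2)^s.\qquad∎$$

The record of a complete run is the triple $(T,X,\mathbf 1_A)$. Let $\sigma$ be the law of the records of $s$ successive complete runs, starting from history $x$. Let $\nu$ be the law of the records output by **IMPATIENT_BATCH**. For this purpose, a fallback draw is given the record of a complete run conditioned on $A$, which does not change the law of the draws.

**Lemma 4.2.** *The law $\nu$ has a density $R$ with respect to $\sigma$ such that, everywhere,*

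$$R\le e^{\kappa_i}+2^{-s},\qquad\text{where }\kappa_i=2N\sum_{j\le i}4^{j-i}g_j.\tag{4.2}$$

*Moreover, $\sum_i\kappa_i\le2L$.*

*Proof.* Let $\psi_j(z,r)=2^{z-n_j}e^{2g_jr}/V_j(z,r)$. If $z<n_j$, then $a_j=1/(1+\psi_j)$. If $z=n_j$, then $\psi_j\ge1/2$. In both cases $1-a_j\le2\psi_j$, and so

$$\frac{V_j(z,r+1)}{V_j(z,r)}=1+\psi_j(e^{2g_j}-1)\ge1+g_j\big(1-a_j(z,r)\big).\tag{4.3}$$

For a vector $z=(z_0,\dots,z_i)$ of counters, put $V(z,r)=\prod_jV_j(z_j,r)$. Note that $V\ge1$.

Consider the loop with current history $x$, counters $z$, $r$ attempts left, and $k$ draws still needed. Restrict the law of the next $k$ accepted records to the event that all of them are obtained. Let $R_r(x,z,y)$ be its density at $y=(y_1,\dots,y_k)$ with respect to the law of $k$ successive complete runs. The claim is that

$$R_r(x,z,y)\le V(z,r).\tag{4.4}$$

The density is 1 if $k=0$, and it is 0 if $r=0<k$. So (4.4) holds in these cases.

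Now let $k>0$, with $r+1$ attempts left. Write $a_j=a_j(z_j,r)$ and $\bar a_j=a_0\cdots a_{j-1}$. Let $e_j$ be the vector with ones in positions $0,\dots,j-1$ and zeros elsewhere. Let $\ell$ be the number of checkpoints smaller than the running time in $y_1$. Let $x'$ be $x$ extended by the output in $y_1$, and let $y'=(y_2,\dots,y_k)$.

The next attempt is either accepted or aborted at one of the checkpoints. So the density exists and satisfies

$$R_{r+1}(x,z,y)=\bar a_\ell R_r(x',z+e_\ell,y')+\sum_{j=0}^i\mathbf P_x(T>t_j)\,\bar a_j(1-a_j)\,R_r(x,z+e_j,y).\tag{4.5}$$

Here $\mathbf P_x$ refers to the sampler for history $x$, and terms with a zero factor are omitted. Whenever $\bar a_j\ne0$, the definition of the $a_j$ gives $\bar a_jV(z+e_j,r)=V(z,r)$. The induction hypothesis and (4.3) now give

$$R_{r+1}(x,z,y)\le V(z,r)\Big(1+\sum_jg_j(1-a_j)\Big)\le V(z,r+1).$$

This proves (4.4).

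For $j<i$, the inequalities $e^v-1\le ve^v$ and $e^2<8$ give

$$\ln V_j(0,N)\le2^{-n_j}(e^{2Ng_j}-1)\le4^{j-i}8^{-Ng_j}\cdot2Ng_je^{2Ng_j}\le2N4^{j-i}g_j.$$

Also $\ln V_i(0,N)=2Ng_i$. Hence $V(0,N)\le e^{\kappa_i}$.

Let $x^{(k)}$ be the history just before $y_k$. Adding the contribution of line 6 gives

$$R(y)=R_N(x,0,y)+\delta\prod_{k=1}^s\frac{\mathbf 1_A(y_k)}{\mathbf P_{x^{(k)}}(A)}.\tag{4.6}$$

By Lemma 4.1, the last term is at most $(q/2)^sq^{-s}=2^{-s}$. This proves (4.2). Finally, since $N=L2^i$, (4.1) gives

$$\sum_i\kappa_i=2L\sum_j2^jg_j\sum_{i\ge j}2^{j-i}=\frac{4L}{M}\sum_jt_jg_j\le2L.\qquad∎$$

### 4.2. Removing the Bias

*Proof of Theorem 1.2.* Let $B=e^{\kappa_i}+2^{-s}$ and $\lambda_i=\kappa_i+2^{-i}$. The $\lambda_i$ are known and summable, and $B<e^{\lambda_i}$. So (2.1) holds with $\rho$ proportional to $(1-e^{-\lambda_i}R)\sigma$. By Lemmas 2.1 and 4.1, it remains only to sample $\rho$ in almost surely finite time.

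Draw $y$ from $\sigma$ using complete runs. By (4.5) and (4.6), $R(y)$ is a polynomial with known nonnegative coefficients in the finitely many numbers

$$\mathbf P_{x^{(k)}}(T>t_j),\qquad\delta,\qquad\frac{q}{2\mathbf P_{x^{(k)}}(A)}.$$

A coin can be flipped for each of these numbers. For the first, run the sampler. For the second, run **IMPATIENT_BATCH**. For the third, apply Theorem 2.2 to $f(p)=q/(2p)$ on $[q,1]$.

Let $K$ be the larger of $B$ and the sum of the coefficients. Choose a monomial with probability equal to its coefficient divided by $K$, and flip an independent coin for each of its factors. Declare heads if a monomial was chosen and all its coins show heads. This is a coin of probability $R(y)/K\in[0,B/K]$.

Apply Theorem 2.2 to this coin with $f(p)=(1-e^{-\lambda_i}Kp)/2$, which maps $[0,B/K]$ into $(0,1/2]$. Accept $y$ on heads, and otherwise start again. Each trial accepts with probability $(1-e^{-\lambda_i})/2>0$, and the accepted record has law $\rho$. ∎

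**Remark.** A fallback need not be an atom. If $\pi$ has a computable unnormalized density $f$ on $\mathbb R^n$, attach to each output $X$ a uniform height in $[0,f(X)]$. The pair is uniform under the graph of $f$. Take $A$ to be the event that the pair lies in a known box under the graph that holds at least a fraction $q$ of the volume. Conditioned on $A$, the pair is uniform on that box.

## 5. LOWER BOUNDS

In this section a scheduler has private randomness and may start, suspend, resume or abort independent runs. One step advances one run. It reveals only whether that run has halted and, if so, its output. The delay $D$ is taken to be an integer. Call a sampler *memoryless* if the outcomes of its steps are independent and identically distributed until it halts. Such a sampler is interruptible.

*Proof of Theorem 1.3(a).* Fix $0<\zeta<(1-q)/2$. Take two memoryless samplers that halt with probability $1/m$ at each step. Their output laws on the states $0,1,2$ are

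$$\pi_1=(q,\ 1-q-\zeta,\ \zeta),\qquad\pi_2=(q,\ \zeta,\ 1-q-\zeta).$$

Choose $t$ with $\mathbf P_1(T_0\le t)>0$. Let $H_k$ be the event that $T_0\le t$ and no run halts in the next $kD$ steps. Then

$$\mathbf P_1(H_k)\ge\mathbf P_1(T_0\le t)(1-1/m)^{kD}.$$

On $H_k$, the scheduler sees at most $t$ sampler outputs before it releases $X_k$. Each of them has likelihood ratio at most $1/\zeta$ between the two samplers. Exactness for both samplers gives, for every word $y$ of length $k$,

$$\mathbf P_1\big(H_k,\ (X_1,\dots,X_k)=y\big)\le\min\{\pi_1^{\otimes k}(y),\ \zeta^{-t}\pi_2^{\otimes k}(y)\}.$$

Bound the minimum by the geometric mean and sum over $y$. This gives $\mathbf P_1(H_k)\le\zeta^{-t/2}(q+2\sqrt\zeta)^k$.

Take $k$th roots, let $k\to\infty$, and then let $\zeta\to0$. The result is $(1-1/m)^D\le q$. The claim follows from $-\ln(1-1/m)\le1/(m-1)$. ∎

**Remark.** For $m=2$, a step of these samplers is a block, and halting with output $0$ forces success at level $q/2$. So the dependence on $q$ in (1.1) is also of the right order. Letting $m\to\infty$ shows that some bound on the running time must be known. Letting $q\to0$ shows that the fallback cannot simply be omitted.

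The next two parts use outputs that can be learned only by finishing a long run. Besides $0$, let the states be the pairs $(t,\beta)$ with $t\ge1$ and $\beta\in\{0,1\}$. Fix bits $\beta_1,\beta_2,\dots$. Call a sampler *tagged* if a run of length $t$ outputs either $0$ or $(t,\beta_t)$.

**Lemma 5.1.** *Suppose that a scheduler serves a class containing a tagged sampler for every choice of the bits, with all else unchanged. Almost surely, it does not release a state $(t,\cdot)$ before some run has output $(t,\beta_t)$.*

*Proof.* Until such a run ends, the scheduler behaves in the same way for both values of $\beta_t$. If it released $(t,\beta)$ earlier with positive probability, it would also do so when $\beta_t\ne\beta$. In that case the released state has target probability 0. ∎

*Proof of Theorem 1.3(b).* Take the tagged samplers with $\mathbf P(T>t)=G(t)$ that output $0$ with probability $q$, independently of $T$. By Lemma 5.1, $X_k=(t,\cdot)$ implies $t\le T_0+kD$.

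The events that $X_k=(t,\cdot)$ with $t>2kD$ are independent. Their probabilities $(1-q)G(2kD)$ have infinite sum. So infinitely many of them occur, which contradicts $T_0<\infty$.

For the second statement, let $\mathbf P_0$ refer to the sampler with $T=1$ and output $0$. Let $\mathbf P_t$ refer to the sampler that instead, with probability $1/t$, takes $t$ steps and outputs $(t,\beta_t)$. For large $t$ it belongs to the class.

Put $p=1-e^{-1/D}$ and choose $v$ with $\mathbf P_0(T_0>v)<p/2$. Coupling the first $v$ runs of the two samplers shows that, under $\mathbf P_t$, a long run is begun during the start-up with probability at most $p/2+v/t$. If none is begun, Lemma 5.1 excludes $(t,\cdot)$ from the first $\lfloor(t-1)/D\rfloor$ draws. But by exactness, the probability that it appears among those draws tends to $p$ as $t\to\infty$. This is a contradiction. ∎

*Proof of Theorem 1.3(c).* Use the tagged samplers from the first part of (b). Let $p_t=(1-q)\mathbf P(T=t)$ be the probability of the output $(t,\beta_t)$. It is positive for infinitely many $t$, and $tp_t\to0$ because $\mathbf E[T]<\infty$.

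Let $k=\lfloor(t-1)/D\rfloor$. If $(t,\beta_t)$ is among the first $k$ draws, then by Lemma 5.1 some run with that output was begun during the start-up. Whether the $j$th run is begun during the start-up is independent of that run's outcome, and at most $T_0$ runs are begun then. Therefore

$$kp_t(1-kp_t)\le1-(1-p_t)^k\le p_t\,\mathbf E[T_0].$$

Divide by $p_t$ and let $t\to\infty$ through values with $p_t>0$. ∎

*Proof of Theorem 1.3(d).* For $p\in(1/2,1)$, take the memoryless sampler that at each step halts with output $0$ with probability $1/4$, and with output $1$ with probability $p-1/4$. A step is a block, the first of these events forces success, and $\pi(0)=1/(4p)$.

For fixed $t$ and $k$, let

$$f(p)=\mathbf P_p(T_0\le t),\qquad f_k(p)=\mathbf P_p(T_0\le t,\ X_1=\dots=X_k=0).$$

Both events depend on boundedly many steps, so $f$ and $f_k$ are polynomials in $p$.

Suppose that for every $p$ the start-up is bounded or is independent of the output sequence. Then for every $p$ there is a $t$ for which $f(p)>0$ and

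$$(4p)^kf_k(p)=f(p)\quad\text{for all }k.$$

Infinitely many $p$ share the same $t$. For that $t$ these are identities between polynomials. So $p^k$ divides $f$ for every $k$, and hence $f=0$. This contradicts $f(p)>0$. ∎

## 6. RAPID MIXING AND INTERRUPTIBILITY

Huber [10, Section 6] points out that a user of the Dyer–Greenhill sampler would abort its exponential branch. The choice of that branch has a known law, so Lemma 2.1 applies to it directly. Early occurrences of the branch move into the start-up, and later ones are hidden behind the stock. The delay below has the same order as the mean time in the first bound of [9, Theorem 1].

**Theorem 6.1.** *Consider a Markov chain on a finite set $\Omega$, $|\Omega|\ge2$, with stationary distribution $\pi$. Suppose that a bound $t_{\rm mix}$ on its mixing time (to total variation $1/4$) and a lower bound $\pi_*>0$ on $\pi$ are known. Suppose that a transition or an arithmetic operation costs one step, and that the transition matrix can be computed in $|\Omega|^{O(1)}$ steps. Then independent draws from $\pi$ can be generated in real time with*

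$$D=O\big(t_{\rm mix}\ln(1/\pi_*)\big)\quad\text{and}\quad\mathbf E[T_0]\le D.$$

*Proof.* For $h\in(0,1)$, let $\mu$ be the law after $\tau=t_{\rm mix}\lceil\log_2(1/(h\pi_*))\rceil$ transitions from a fixed state. Its total variation distance from $\pi$ is at most $h\pi_*$, so $\mu\le(1+h)\pi$. Hence, as in [5, 9],

$$\pi=(1-h)\mu+h\mu'$$

for a distribution $\mu'$. By linear algebra, $\mu'$ can be tabulated and sampled in $W=|\Omega|^a\tau$ steps, for a constant $a$. Take $h=|\Omega|^{-2a}/48$. Since $|\Omega|\le1/\pi_*$, this gives $\tau=O(t_{\rm mix}\ln(1/\pi_*))$.

For a batch of size $s=2^i$, use $s$ independent coins of probability $h$ to choose which draws come from $\mu'$. Let $B_i$ be the number of such draws, and call the batch *heavy* if $B_i>v:=s\tau/W$. Let $\rho_i$ be the law of the batch given that it is heavy, and $\nu_i$ its law given that it is not. The coins can be sampled under either condition in $O(s)$ operations, by drawing $B_i$ and then a uniform set of positions. The draws of a batch from $\nu_i$ take at most $2s\tau$ steps.

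Since $sh\le v/4$,

$$\mathbf E[B_i\mathbf 1(B_i>v)]\le2^{-v}\mathbf E[B_i2^{B_i}]=2^{-v}\cdot2sh(1+h)^{s-1}\le2she^{-v/3}.$$

Using $\sum_i2^ie^{-\kappa2^i}\le2/\kappa$ with $\kappa=\tau/(3W)$, these bounds sum to at most $12hW/\tau$. In particular, the probabilities of being heavy are summable. So (2.1) holds, and Lemma 2.1 gives $D=4\tau$.

A heavy batch costs at most $2B_iW$ steps. If $i=\max I$, the batches before $i$ that are not heavy cost at most $2\tau2^i\le2B_iW$ in total. Hence $T_0\le4W\sum_{i\in I}B_i$, and

$$\mathbf E[T_0]\le48hW^2/\tau=\tau.\qquad∎$$

By Theorem 1.3(d), the start-up cannot in general be made interruptible. The user must still commit to one unbounded wait. The constructions also need a stock whose size grows linearly with the number of draws released.

In return, the cost of impatience no longer grows with the number of draws. In Theorem 1.1, a user who abandons the start-up after time $t$ changes the law of the whole infinite sequence by at most $\epsilon\exp(-ct/b)$ in total variation. A user who waits for the start-up and then allows any fixed time $t$ receives exactly $\lfloor t/D\rfloor$ draws, with no bias.
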